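\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=25truemm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\renewcommand{\thesubsection}{\arabic{subsection}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{What weighted networks can do for cooperation under conformist contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent When payoff-biased imitation is combined with a conformist complex contagion, costly cooperation can be stable in a well-mixed population. We ask how far population structure can carry this effect. We study the Donation game under the update rule of Chiba-Okabe and Plotkin on weighted undirected networks, for any complexity $\gamma>1$, cost $c>0$ and selection strength $s>0$. The answer is governed by the integer $k=\lfloor e^{sc/(\gamma-1)}\rfloor$. First, we classify the outcomes that finite networks can make nearly certain. Apart from monotonicity and unanimity, the only constraint is that $k+1$ unsuccessful coalitions of defectors cannot cover the population. If self-loops are allowed, the supremum of the frequencies of randomly placed defectors that networks can repel is exactly $1/(k+1)$. Second, there is a $d$-dimensional network on which large colonies of defectors, of some convex shape, shrink at a steady speed if and only if $sc<(\gamma-1)\ln d$. In that case the network can be periodic, and cooperation persists on it forever under a small rate of mutation. Third, for every cost there is a two-dimensional network, hierarchical rather than periodic, on which cooperation persists in the same sense. The constructions rest on a property that simple contagion lacks: under complex contagion, symmetric ties can transmit influence in one direction only.
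\end{abstract}

\section*{Introduction}

Many behaviors are adopted only after exposure to several people who practice them \cite{centola}, and the resulting pressure to conform can sustain a behavior that does not pay \cite{boyd}. Chiba-Okabe and Plotkin \cite{cp} gave this tension a simple form. They joined the power-law thresholds of neutral complex contagion \cite{vasconcelos} to payoff-biased imitation, and found that conformity can make the Prisoner's Dilemma bistable. Their analysis concerns well-mixed populations, and the first extension they propose is to networks.

Existing theory suggests that this bistability should be fragile. When agents on a lattice play noisy best responses, the risk-dominant convention displaces the other \cite{ellison,blume,young}. The same picture is expected for bistable spatial systems quite generally \cite{dl}, and it has been proved for classes of small perturbations of the voter model \cite{cdp}. The reasoning is that a large colony of the better type eventually appears and then expands. Toom's automata escape this conclusion \cite{toom,gray,cl}, but they are built from directed or specially designed interactions. It is not clear that anything similar can happen when all ties are mutual and everyone follows the same rule of imitation.

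For simple contagion, weak selection can be analyzed on any weighted graph by tracing ancestral lineages \cite{allen}. Complex contagion has no such lineages, as Sheng et al.\ emphasize \cite{sheng}. What is known about conformity on networks comes largely from simulations \cite{pena,szolnoki}, from closure approximations on regular hypergraphs \cite{sheng}, and from rigorous results for neutral types with nearly simple contagion \cite{asd}.

Here we give exact answers for arbitrary conformity and arbitrary selection strength. We prove one inequality that holds on every network, and we show that it is the only nontrivial obstruction to making outcomes nearly certain. This yields the best resistance to random invasion that any network can offer, and a rule, $sc<(\gamma-1)\ln d$, for when defectors can be driven back steadily in $d$ dimensions. We then show that cooperation can survive in two dimensions at any cost.

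Several ingredients are classical. The Boolean functions that appear form one of Post's closed classes \cite{post}. The link between coalitions and dimension comes from voting theory \cite{nakamura,greenberg}. We amplify signals as von Neumann did \cite{vn}, and we correct errors by the schemes of Toom \cite{toom} and of Tsirelson \cite{tsirelson} and G\'acs \cite{gacs}. The new steps are the inequality, and a construction that realizes every rule it permits using only symmetric ties.

\section*{Model}

A \emph{network} is a connected graph of bounded degree, with symmetric weights $w_{ij}=w_{ji}>0$ on its ties. Our constructions use no self-loops, except in Corollary~\ref{cor:basin}. Our impossibility results hold with or without them. We write $\eta_i=1$ if individual $i$ defects and $\eta_i=0$ if it cooperates, so that
\[
y_i=\frac{\sum_j w_{ij}\eta_j}{\sum_j w_{ij}}
\]
is the frequency of defection that $i$ encounters.

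In the rule of \cite{cp}, the focal individual compares what the two strategies would earn against its own partners. In the Donation game the difference is always the cost $c$. There is therefore no network reciprocity, and any protection of cooperators is due to conformity. A revising cooperator switches with probability $y_i^\gamma/(1+e^{-sc})$, and a revising defector with probability $(1-y_i)^\gamma/(1+e^{sc})$. All individuals revise at the same rate. After a change of time unit,
\begin{equation}\label{eq:rates}
0\to1\ \text{ at rate }\ \lambda y_i^{\gamma},\qquad
1\to0\ \text{ at rate }\ (1-y_i)^{\gamma},\qquad \lambda=e^{sc}.
\end{equation}
Throughout, $\gamma>1$ and $sc>0$, and we set
\[
\beta=e^{sc/(\gamma-1)}>1,\qquad k=\lfloor\beta\rfloor .
\]
In a large well-mixed population, $\dot y=\lambda(1-y)y^\gamma-y(1-y)^\gamma$. Defectors then decline if their frequency is below $y_*=1/(1+\beta)$, and they spread if it is above.

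There is no mutation unless stated. \emph{Mutation at rate $\mu$} means that each cooperator also defects spontaneously at rate $\mu$. We say that \emph{cooperation persists} on a network if, for some $\mu>0$ and starting from full cooperation, each individual cooperates with probability at least $0.99$ at every time. Any constant below $1$ could replace $0.99$. Under simple contagion ($\gamma=1$) cooperation persists on no network, since comparison with the voter model bounds this probability by $e^{-\mu t}$.

A network is \emph{$d$-dimensional} if its vertices are placed on $\Z^d$, with at least one and boundedly many at each site, its ties have bounded length, and its weights take finitely many values. It is \emph{periodic} if it is invariant under the translations of $\Z^d$.

\section*{Results}

\subsection{An inequality for all networks}

Write $\PP_A$ for the law of the process in which $A$ is the initial set of defectors.

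\begin{theorem}\label{thm:cover}
On any network, if the sets $A_0,\dots,A_k$ cover the population, then for every individual $i$ and time $t$,
\[
\sum_{a=0}^{k}\PP_{A_a}\big(\eta_i(t)=1\big)\ \ge\ 1 .
\]
\end{theorem}

On a finite network the population eventually fixes on one strategy. However it is divided into $k+1$ parts, defection started from one of the parts therefore fixes with probability at least $1/(k+1)$. The proof does not use the symmetry of the weights, so the inequality also holds on directed networks. All proofs are given in Methods.

\subsection{The outcomes that a finite network can enforce}

Divide a finite population into $m$ groups, and let the groups in $S\subseteq\{1,\dots,m\}$ start as defectors and the rest as cooperators. A \emph{rule} is a function $f$ that assigns an outcome $f(S)\in\{0,1\}$ to each $S$. We identify sets with their indicator vectors, and we call $S$ \emph{losing} if $f(S)=0$.

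A rule is \emph{attainable} if, for every $\varepsilon>0$, there is a finite network divided into $m$ groups such that, for every $S$, the population fixes on $f(S)$ with probability at least $1-\varepsilon$. A rule is \emph{admissible} if it is nondecreasing, $f(\emptyset)=0$, and no $k+1$ losing sets (repetitions allowed) cover $\{1,\dots,m\}$.

\begin{theorem}\label{thm:class}
A rule is attainable if and only if it is admissible.
\end{theorem}

Thus the three parameters $\gamma$, $s$ and $c$ affect the attainable rules only through $k$. The class contracts at each of the values $sc=(\gamma-1)\ln 2,\ (\gamma-1)\ln3,\dots$, and it is constant between them. For example, a simple majority of three groups is attainable exactly when $sc<(\gamma-1)\ln2$.

\begin{corollary}\label{cor:basin}
Let each individual start as a defector independently with probability $p$. If $p\ge1/(k+1)$, then on every finite network defection fixes with probability at least $1/(k+1)$. If $p<1/(k+1)$, then there are finite networks, with self-loops, on which cooperation fixes with probability arbitrarily close to $1$.
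\end{corollary}

The well-mixed threshold is $1/(1+\beta)$, so the most that structure can do is to round $\beta$ down. For $\gamma=2$, $s=0.3$ and $c=2$, it raises the threshold from about $0.35$ to $1/2$. When $\beta$ is an integer, no network improves on the well-mixed threshold.

\subsection{A rule relating cost, conformity and dimension}

Consider a $d$-dimensional network. We say that \emph{defectors retreat} if there are a compact convex set $K\subset\R^d$ with $0$ in its interior, a speed $v>0$ and a drift $u\in\R^d$ with the following property. Start with defectors on $z+rK$ and cooperators elsewhere, and fix any $\tau\in(0,1/v)$. Then at time $t=\tau r$ all defectors lie in
\[
z+tu+(r-vt)K,
\]
with probability tending to $1$ as $r\to\infty$, uniformly in $z\in\R^d$. In words, large colonies of some convex shape shrink steadily from the outset, although they may drift as they do so.

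\begin{theorem}\label{thm:dim}
There is a $d$-dimensional network on which defectors retreat if and only if
\begin{equation}\label{eq:rule}
sc<(\gamma-1)\ln d .
\end{equation}
When Eq.~\ref{eq:rule} holds, there is a periodic $d$-dimensional network on which defectors retreat, every finite set of defectors dies out almost surely, and cooperation persists.
\end{theorem}

So the expectation that a large colony of the better strategy must expand fails for complex contagion, even with mutual ties and a periodic structure. For every $\gamma>1$ it fails in two dimensions over an interval of costs.

\subsection{Persistence in two dimensions at any cost}

Above the threshold in Eq.~\ref{eq:rule}, defectors cannot be pushed back steadily. Cooperation can nevertheless survive by a slower process of repair, which is organized on a hierarchy of scales.

\begin{theorem}\label{thm:any}
For every $\gamma>1$ and every $sc>0$, there is a two-dimensional network on which cooperation persists.
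\end{theorem}

This conclusion extends to other games. If a strategy's payoff disadvantage never exceeds $c$, then it is lost no faster, and gained no more slowly, than cooperation is in Eq.~\ref{eq:rates}. By comparison, \emph{both} strategies of every two-strategy game with payoff differences at most $c$ persist on the network of Theorem~\ref{thm:any}. Table~\ref{tab} summarizes the results.

\begin{table}[!ht]
\centering
\begin{tabular}{cccc}
\toprule
$sc/(\gamma-1)$ & Best threshold against & Least dimension in which & Persistence possible\\
 & random defectors & defectors can retreat & in two dimensions\\
\midrule
$(0,\ln2)$ & $1/2$ & $2$ & yes\\
$[\ln2,\ln3)$ & $1/3$ & $3$ & yes\\
$[\ln k,\ln(k+1))$ & $1/(k+1)$ & $k+1$ & yes\\
\bottomrule
\end{tabular}
\caption{\small\textbf{The best that weighted undirected networks can do for cooperation.} The threshold against random defectors allows self-loops. The last column allows networks that are not periodic.}
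\label{tab}
\end{table}

\section*{Discussion}

The mechanism behind these results is easy to describe. Suppose that one individual has strong ties to $M$ followers, each of whom has a tie of weight $1/M$ to a second individual. The followers nearly always agree with the first individual, so the second sees a united signal of order one. In the other direction, each follower is converted at a rate of order $M^{-\gamma}$, so the first individual feels an effect of order $M^{1-\gamma}$. Under simple contagion the two effects are comparable. Under any amount of conformity, the second becomes negligible. Symmetric ties can therefore behave like directed ones.

Several questions remain. Our networks are engineered, with large degrees and very unequal weights. They determine what structure can achieve, and they say little about typical or unweighted networks. The converse in Theorem~\ref{thm:dim} concerns steady retreat, and we do not know whether cooperation can persist on a \emph{periodic} network when Eq.~\ref{eq:rule} fails. Finally, we have not treated anti-conformity, $\gamma<1$.

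\section*{Methods}
\setcounter{subsection}{0}

We use the standard graphical construction \cite{liggett}. Each vertex has Poisson clocks of rates $\lambda$ and $1$, whose rings carry independent marks $U$, uniform on $[0,1]$. The first clock sets $\eta_i=1$ if $U\le y_i^\gamma$, and the second sets $\eta_i=0$ if $U\le(1-y_i)^\gamma$. Mutation uses a third clock.

This construction is \emph{monotone}: adding defectors, or holding vertices at defection, can only add defectors later. On a $d$-dimensional network it also has \emph{finite speed}. That is, there is a constant $C$ such that, for $r\ge Ct$, states and clocks farther than $r$ from a vertex affect it before time $t$ with probability at most $Ce^{-r/C}$.

\subsection{Proof of the covering inequality}

We couple $k+1$ copies of the process, started from $A_0,\dots,A_k$, so that every vertex always defects in at least one copy. At a vertex that defects in two or more copies, the copies flip separately.

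Suppose instead that $i$ defects in exactly one copy, say copy $0$. Let $y_i^a$ be the frequency that $i$ encounters in copy $a$. Each neighbor that cooperates in copy $0$ defects in some other copy, so $1-y_i^0\le\sum_{a=1}^k y_i^a$. By convexity, and because $k^{\gamma-1}\le\lambda$,
\[
(1-y_i^0)^\gamma\ \le\ k^{\gamma-1}\sum_{a=1}^k (y_i^a)^\gamma\ \le\ \sum_{a=1}^k\lambda (y_i^a)^\gamma .
\]
The left side is the rate at which $i$ stops defecting in copy $0$. The right side is the total rate at which it starts defecting in the other copies. We can therefore make each flip of the first kind simultaneous with a flip of the second kind, and let the remaining flips of the second kind occur alone.

The coupled process has bounded local rates and the correct marginals, and it preserves the cover. Taking expectations proves Theorem~\ref{thm:cover}. \qed

\subsection{Computing admissible rules with directed ties}

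Let $g$ be the rule with $k+2$ arguments that equals $1$ when at least two of them do. Both $g$ and the disjunction $\vee$ are admissible. The next lemma is part of Post's classification \cite{post}. We include a proof, which uses the induction of Baker and Pixley \cite{bp}.

\begin{lemma}\label{lem:formula}
Every admissible rule $f(x_1,\dots,x_m)$ is given by a formula in its arguments, $g$ and $\vee$.
\end{lemma}

\begin{proof}
Since $f$ is nondecreasing and nonconstant, it has a formula in $\vee$ and $\wedge$. For any $j$,
\[
x_j\vee(h_1\wedge h_2)=x_j\vee g(x_j\vee h_1,\ x_j\vee h_2,\ x_j,\dots,x_j).
\]
By induction on the formula, $x_j\vee f$ can be written with $g$ and $\vee$.

We claim that for each family $\mathcal S$ of losing sets, some formula $f_{\mathcal S}\ge f$ in $g$ and $\vee$ vanishes on $\mathcal S$. If $|\mathcal S|\le k+1$, take $x_j\vee f$ with $j$ outside the union of $\mathcal S$. Otherwise, choose distinct $S_1,\dots,S_{k+2}\in\mathcal S$ and put
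\[
f_{\mathcal S}=g\big(f_{\mathcal S\setminus\{S_1\}},\dots,f_{\mathcal S\setminus\{S_{k+2}\}}\big).
\]
This is at least $f$, and on any member of $\mathcal S$ at most one argument of $g$ equals $1$. The lemma follows by taking $\mathcal S$ to consist of all losing sets.
\end{proof}

A \emph{feed-forward network} consists of input vertices, which are held fixed, followed by finitely many further vertices. Each of these obeys Eq.~\ref{eq:rates}, with $y_i$ computed from a list of earlier vertices, to which it \emph{listens}. Equivalently, it is refreshed at rate $\rho(y_i)$ and then defects with probability $\Phi(y_i)$, where
\[
\rho(y)=\lambda y^\gamma+(1-y)^\gamma\in[2^{1-\gamma},\lambda],\qquad \Phi(y)=\lambda y^\gamma/\rho(y).
\]
By induction along the order, the initial state is forgotten. Hence there is a unique stationary law for each choice of inputs.

\begin{lemma}\label{lem:ff}
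Let $f$ be admissible and $\varepsilon>0$. There is a feed-forward network with a vertex that, for every input $x$, has state $f(x)$ with stationary probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that the frequency of defectors in some list is a stationary process $y(t)$, with $\E|y(0)-\bar y|\le\delta$ for a constant $\bar y$. Add a layer of $M$ vertices that listen to this list. Given the trajectory $y(\cdot)$, their states at time $0$ are independent, and each defects with probability
\[
q=\int_0^\infty \rho(y(-t))\,\exp\Big(-\int_{-t}^0\rho(y(t'))\,dt'\Big)\,\Phi(y(-t))\,dt .
\]
This is an average of $\Phi(y(-t))$ with density at most $\lambda\exp(-2^{1-\gamma}t)$. Since $\Phi$ is Lipschitz, $\E|q-\Phi(\bar y)|\le C\delta$. The frequency in the new layer is thus within $C\delta+M^{-1/2}$ of $\Phi(\bar y)$ in mean.

We have $\operatorname{logit}\Phi(y)-\operatorname{logit}y_*=\gamma(\operatorname{logit}y-\operatorname{logit}y_*)$. So the iterates of $\Phi$ tend to $0$ below $y_*$ and to $1$ above it. Choose a large number of successive layers, then $M$ large and $\delta$ small. A vertex in the last layer then reports, with arbitrarily small error, on which side of $y_*$ the value $\bar y\ne y_*$ lies.

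Because $k\le\beta<k+1$ and $\beta>1$,
\[
\frac1{k+2}<y_*<\frac2{k+2},\qquad 0<y_*<\frac12 .
\]
A list of length $k+2$ therefore yields $g$, and a list of length $2$ yields $\vee$. The lemma follows by induction on the formula of Lemma~\ref{lem:formula}.
\end{proof}

\subsection{One-way influence through symmetric ties}

A \emph{module} is a finite connected undirected network that is also tied to some outside vertices, called its terminals. If the terminals are held fixed, the module has a unique stationary law. Indeed, from any state the strategy of a given terminal can spread through the whole module.

\begin{lemma}\label{lem:module}
Let $f$ be admissible and $\varepsilon>0$. There is a module with terminals $u_1,\dots,u_m,v$, all of whose ties to terminals have weight $1$, such that the following hold in stationarity for all fixed states of the terminals.
\begin{enumerate}
\item[(i)] The terminal $v$ has one neighbor in the module. Its state is $f(\eta_{u_1},\dots,\eta_{u_m})$ with probability at least $1-\varepsilon$.
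\item[(ii)] The number $Z_j$ of neighbors of $u_j$ in the module that disagree with $u_j$ satisfies $\E Z_j^\gamma\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the network of Lemma~\ref{lem:ff} with error $\varepsilon/3$, and let its $j$th input $a_j$ listen to $u_j$. Add one vertex that listens to all the $a_j$, so that the network is connected. Give the output vertex an outgoing tie of weight $1$ to $v$.

Now regard every tie as undirected. Working backwards through the order, multiply the incoming weights of each vertex by a common factor, chosen so that their sum is at least $N$ times the sum of its outgoing weights. As $N\to\infty$, the rates converge to the feed-forward rates. The limiting chain has a unique stationary law, so the stationary laws converge too. Fix $N$ so that the output error is below $2\varepsilon/3$.

Let $A_j$ be the resulting weight of the tie between $u_j$ and $a_j$. Replace this tie by $M\ge A_j$ \emph{relays}, each tied to $u_j$ with weight $1$ and to $a_j$ with weight $A_j/M$. Whatever $a_j$ does, a relay leaves the strategy of $u_j$ at rate at most $\lambda(A_j/M)^\gamma$, and returns to it at rate at least $2^{-\gamma}$. Hence $Z_j$ is stochastically dominated by a binomial variable with mean at most
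\[
\lambda(2A_j)^\gamma M^{1-\gamma}.
\]
This tends to $0$ as $M\to\infty$, and so does every moment of $Z_j$. That gives (ii).

When all $Z_j$ vanish, the other vertices have exactly the rates that they had before the replacement. Their stationary marginal law therefore solves the earlier balance equations up to an error that tends to $0$. It converges to the earlier stationary law, which gives (i) for large $M$.
\end{proof}

\subsection{Networks that follow prescribed rules}

Consider a set of \emph{nodes}. Each node $v$ has an admissible rule $f_v$, drawn from a finite list, whose arguments are nodes and may include $v$. Each node is an argument of boundedly many rules. In the \emph{ideal dynamics} on states $\xi$, node $v$ switches from $0$ to $1$ at rate $\lambda^2$ when $f_v(\xi)=1$, and from $1$ to $0$ at rate $1$ when $f_v(\xi)=0$. It makes no other switches.

We build a network as follows. Each node is represented by a vertex $v$, its \emph{anchor}. We attach the module of Lemma~\ref{lem:module} for $f_v$ to this anchor and to the anchors of its arguments. We also tie $v$ to a \emph{partner} that has no other ties, choosing the weight so that the total weight at $v$ is $W$. Time is measured in units of $(1+\lambda)W^\gamma$. Let $\xi_v(t)$ be the last strategy on which the anchor and its partner agreed.

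\begin{lemma}\label{lem:sim}
Fix a finite set $\Lambda$ of nodes, and hold all other anchors in fixed states. Start each anchor in $\Lambda$ in agreement with its partner, and start the modules arbitrarily. Let $W\to\infty$ and then $\varepsilon\to0$. Then:
\begin{enumerate}
\item[(i)] On bounded time intervals, $(\xi_v)_{v\in\Lambda}$ converges in law to the ideal dynamics.
\item[(ii)] Fix $t_0<t_1<t_2$. With probability tending to $1$, whenever $\xi_v=f_v(\xi)=a$ throughout $[t_0,t_2]$, the anchor $v\in\Lambda$ plays $a$ throughout $[t_1,t_2]$.
\item[(iii)] With probability tending to $1$, whenever the terminals of a given module play $a$ throughout $[t_0,t_2]$, the whole module plays $a$ throughout $[t_1,t_2]$. The same holds for a partner, with its anchor as the only terminal.
\end{enumerate}
\end{lemma}

\begin{proof}
Only finitely many vertices matter. Call a flip of an anchor an \emph{attempt} if it occurs while the anchor agrees with its partner. In our time unit, attempts at $v$ occur at rate
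\[
(1+\lambda)\,\lambda^{1-\xi_v}\,(I+Z)^\gamma .
\]
Here $I$ indicates that the output vertex of the module of $v$ disagrees with $v$, and $Z$ counts the relays tied to $v$ that disagree with it. This rate does not depend on $W$. All other transitions have rates of order $W^\gamma$.

We apply the averaging principle for finite Markov chains with two time scales \cite{yz}, which here has a direct form. After an attempt, the anchor and partner agree again within a time of order $W^{-\gamma}$. They agree on defection with probability tending to $\lambda/(1+\lambda)$. Between attempts, the modules evolve with fixed terminals. By the ergodic theorem, the integrated rate of attempts then converges to the elapsed time multiplied by the stationary mean rate. Applying this at successive attempts shows that, as $W\to\infty$, the attempts and their outcomes converge to a jump process with these mean rates.

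By Lemma~\ref{lem:module} and Minkowski's inequality, the stationary mean of $(I+Z)^\gamma$ tends to $\mathbf 1\{f_v(\xi)\ne\xi_v\}$ as $\varepsilon\to0$. Successful attempts therefore have limiting rates $\lambda^2$ and $1$, which proves (i). Attempts against the rule have limiting rate $0$, which proves (ii). For (iii), a module whose terminals all play $a$ is absorbed at $a$ within a time of order $W^{-\gamma}$, and so is a partner.
\end{proof}

If each partner is replaced by a self-loop at the anchor, then every attempt succeeds. The lemma still holds, with different positive constants for the two rates.

\subsection{Finite networks}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The fixation probability of defection is nondecreasing in the initial set of defectors, and it vanishes on the empty set. By Theorem~\ref{thm:cover}, it sums to at least $1$ over any cover by $k+1$ sets. Taking $\varepsilon<1/(k+1)$ shows that attainable rules are admissible.

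Conversely, let $f$ be admissible. Take $m$ nodes, all with the rule $f$. Let group $j$ consist of the $j$th anchor, its partner and its module. In the ideal dynamics started from $S$, nodes switch only towards $f(S)$, since by monotonicity such switches leave the value of $f$ unchanged. For large $t$, all nodes therefore play $f(S)$ from time $t$ on, with probability close to $1$. By Lemma~\ref{lem:sim}, for suitable parameters the entire network plays $f(S)$ at time $t+1$ with probability close to $1$. That state is absorbing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basin}]
Assign each vertex independently and uniformly to one of $k+1$ sets. Theorem~\ref{thm:cover}, averaged over this partition, gives the first claim for $p=1/(k+1)$. Monotonicity gives it for larger $p$.

For the second claim, use the admissible rule $f(S)=\mathbf 1\{|S|\ge m/(k+1)\}$, with self-loops in place of partners. With high probability, the outcome is $f$ evaluated at the initial states of the anchors, whatever the initial states of the modules. For $p<1/(k+1)$ and large $m$, this value is $0$ with high probability.
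\end{proof}

\subsection{Proof of the dimension rule}

Eq.~\ref{eq:rule} is equivalent to $k<d$.

\paragraph{No retreat when $k\ge d$.}
Suppose that defectors retreat, with parameters $K,v,u$. Call a boundary point of $K$ regular if it has a unique supporting hyperplane. The set $K$ is the intersection of its supporting half-spaces at regular points \cite[Theorem 18.8]{rock}. Since $K$ is bounded, $0$ lies in the convex hull of the outer normals at these points. By Carath\'eodory's theorem, it lies in the convex hull of the normals $n_0,\dots,n_d$ at some regular points $z_0,\dots,z_d$.

Consider the colonies
\[
A_a=r\big(K-(1-v\tau/2)z_a-\tau u\big),\qquad a=0,\dots,d .
\]
By assumption, at time $\tau r$ the defectors descended from $A_a$ lie, with probability tending to $1$, in $r\big((1-v\tau)K-(1-v\tau/2)z_a\big)$. This set does not contain the origin.

Let $C$ be the finite-speed constant of the network. We claim that for small $\tau$ the sets $A_a$ cover the ball of radius $C\tau r$. A point $\tau r q$ with $|q|\le C$ belongs to $A_a$ exactly when
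\[
z_a+\tau(q+u-vz_a/2)\in K .
\]
Choose $a$ with $n_a\cdot(q+u)\le0$. Then $n_a\cdot(q+u-vz_a/2)\le-v\,n_a\cdot z_a/2<0$. As $\tau\downarrow0$, the interiors of the sets $(K-z_a)/\tau$ increase to the open half-space $\{z:n_a\cdot z<0\}$, because $z_a$ is regular. The claim follows by compactness.

Fix such a $\tau$, and add the exterior of the ball to each $A_a$. By finite speed, this changes the state of a vertex at the origin at time $\tau r$ with probability $o(1)$. The enlarged sets cover the network, and there are at most $k+1$ of them. This contradicts Theorem~\ref{thm:cover}.

\paragraph{The network for $k<d$.}
Take one node at each $z\in\Z^d$. Its rule equals $1$ when at least two of the nodes $z,z+e_1,\dots,z+e_d$ defect. This rule is admissible because $k+1<d+1$, and for $d=2$ it is Toom's rule. Place each anchor, with its partner and module, at the site of its node. The resulting network is periodic. We compare it with a discrete automaton on blocks, in the manner of \cite{gray,cl}.

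For $x\in\Z^d$ let $B_x=Lx+\{0,\dots,L-1\}^d$, and let $T=C_0L$. Define
\[
Z_i=\{y\in\Z^d:|y|_\infty\le R,\ y_i\le1\}\quad(1\le i\le d),\qquad
Z_0=\Big\{y\in\Z^d:|y|_\infty\le R,\ \sum_j y_j\ge d+1\Big\}.
\]
The convex hulls of these $d+1$ sets have no common point.

Run the ideal dynamics with cooperators in the blocks indexed by one set $Z_i$ and defectors elsewhere, holding the blocks with $|y|_\infty>R$ at defection. We claim that for suitable $C_0$ and $R$, independent of $L$, all nodes in $[-L,2L)^d$ cooperate throughout $[T/2,2T]$, with probability tending to $1$ as $L\to\infty$.

First take $R=\infty$. For $i\ge1$, each node in $\{z_i<2L\}$ has at most one argument outside that half-space. So the half-space cooperates forever.

For $i=0$, the half-space $\{\sum_jz_j\ge(2d+1)L\}$ cooperates forever. Once $z+e_1,\dots,z+e_d$ cooperate permanently, so does $z$, from the next ring of its rate-one clock. The time needed to clear $[-L,2L)^d$ is thus bounded by a maximum of sums of independent exponential variables, taken along oriented paths with at most $m=(3d+1)L$ nodes. It exceeds $T/2$ with probability at most $(3L)^d(2d)^me^{-T/4}$, which tends to $0$ if $C_0$ is large.

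The ideal dynamics also has finite speed, so the claim holds for a large finite $R$.

Now call $(x,n)$ \emph{good} if two conditions hold. First, no mutation occurs within $R+1$ blocks of $x$ during $[(n-1)T,(n+1)T]$. Second, for each $i$ the following test on the network succeeds. At time $(n-1)T$, make the blocks indexed by $x+Z_i$ cooperate and all others defect. Hold the anchors more than $R$ blocks from $x$ at defection, and run the process with the actual clocks and no mutation. The test succeeds if every vertex in $B_x$ cooperates throughout $[nT,(n+1)T]$.

By the claim and Lemma~\ref{lem:sim}, we can make the probability of being bad as small as we wish, choosing $L$, $\varepsilon$, $W$ and $\mu$ in that order. Goodness has a range of dependence, measured in blocks, that is determined by $R$. For any $\epsilon_0>0$ we can therefore arrange that
\begin{equation}\label{eq:sparse}
\PP(\text{every point of }A\text{ is bad})\le\epsilon_0^{|A|}\qquad\text{for all finite }A\subset\Z^{d+1}.
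\end{equation}
Let $\zeta(x,n)=1$ if some vertex in $B_x$ defects at some time in $[nT,(n+1)T]$, and let $\zeta(x,n)=0$ otherwise. By monotonicity,
\begin{equation}\label{eq:toom}
\zeta(x,n)=0\quad\text{if $(x,n)$ is good and $\zeta(\cdot,n-1)$ vanishes on $x+Z_i$ for some $i$.}
\end{equation}

\paragraph{Persistence.}
We use Toom's stability theorem \cite{toom} in the following form.

\begin{theorem*}
Let $Z_0,\dots,Z_d$ be finite subsets of $\Z^d$ whose convex hulls have no common point, and let $\alpha>0$. There is $\epsilon_0>0$ such that any field $\zeta$ with $\zeta(\cdot,-1)=0$ that satisfies Eqs.~\ref{eq:sparse} and \ref{eq:toom} for $n\ge0$ has $\PP(\zeta(x,n)=1)\le\alpha$ for all $x$ and all $n\ge0$.
\end{theorem*}

Starting from full cooperation, we regard everyone as cooperating at negative times too. The theorem then gives persistence.

\paragraph{Retreat.}
Now set $\mu=0$, and take $K=\{z:z_i\ge-1\text{ for all }i,\ \sum_jz_j\le1\}$. By periodicity it suffices to start from $rK$, shifted by a bounded amount. Fix any $\tau>0$, and let $t=\tau r$ and $n=\lfloor t/T\rfloor$. By finite speed, with probability tending to $1$, defectors stay within $\sqrt r$ of $rK$ during $[0,T]$, and within $O(r)$ of the origin up to time $t$.

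Fix $i$, and suppose that $\zeta(x,n)=1$. A new defector needs a defecting neighbor. Hence there is a self-avoiding path of adjacent blocks (diagonals included), all with $\zeta(\cdot,n)=1$, from $x$ to a block with $\zeta(\cdot,n-1)=1$. Follow this path until it first meets a good point. From there, Eq.~\ref{eq:toom} supplies a step in $Z_i$ to a block with $\zeta(\cdot,n-1)=1$. If the path meets no good point, step straight down to level $n-1$ from its end.

Repeating this gives a self-avoiding path in $\Z^{d+1}$, with $m\ge n$ steps, to a point $(x',0)$ with $\zeta(x',0)=1$. Every step from a good point lies in $Z_i\times\{-1\}$. Every other step changes each coordinate by at most $1$.

There are at most $C_1^m$ such paths from a given point, where $C_1$ depends only on $R$ and $d$. By Eq.~\ref{eq:sparse}, the probability that one of them takes at least $\delta m$ steps from bad points is at most $(2C_1\epsilon_0^\delta)^m$. Given $\delta$, we choose $\epsilon_0$ so that this is at most $e^{-m}$. Summing over $m\ge n$ and over $O(r^d)$ starting points shows that, with probability tending to $1$, no path does so.

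On that event, $m\le n/(1-\delta)$. The path for $i\ge1$ gives $x_i\ge x_i'-m$, and the path for $i=0$ gives
\[
\sum_jx_j\le\sum_jx'_j-(d+1)(1-\delta)m+d\delta m .
\]
Put $\theta=1/(2d+2)$, and take $\delta$ small in terms of $d$. For large $r$, the site $z$ of every defector at time $t$ then satisfies
\[
z_i\ge-r-(1+\theta)\frac{Lt}{T}\quad(1\le i\le d),\qquad
\sum_jz_j\le r-(d+1-\theta)\frac{Lt}{T}.
\]
Let $v=\theta L/T$ and $u=-(v+(1+\theta)L/T)(1,\dots,1)$. For $t<r/v$, these inequalities describe the set $tu+(r-vt)K$, so defectors retreat. For $t>r/v$ they have no solution, so the colony dies out with probability tending to $1$. Any finite set lies in $rK$ for all large $r$, so by monotonicity it dies out almost surely. This proves Theorem~\ref{thm:dim}. \qed

\subsection{A hierarchical network in two dimensions}

To prove Theorem~\ref{thm:any}, we lay out a nested repetition code in the plane. The design follows \cite{tsirelson,gacs}, with the rows of the plane serving as the steps of the computation. It must use only admissible rules, and it must work without a common clock.

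\paragraph{Circuits.}
Let $\ell=k+4$. A \emph{circuit} places $\ell$ nodes, called registers, at each site $(x,h)\in\Z^2$. Each register has an admissible rule whose arguments are the $3\ell$ registers at $(x-1,h-1)$, $(x,h-1)$ and $(x+1,h-1)$. Copying one argument is admissible. Registers with the same index at different sites form a \emph{track}.

Any formula in $g$ and $\vee$ can be evaluated in a finite rectangle of a circuit. One track stores values, a second carries a value from site to site, and the remaining $k+2$ collect the arguments of the next operation. By Lemma~\ref{lem:formula}, any admissible rule can be evaluated in this way.

A \emph{cell} is a triple $(x,h,n)$, where $n\in\Z$ is a time period. Suppose that some cells are designated as faulty. We say that a binary field $\zeta(v,n)$ on registers and periods \emph{obeys} the circuit if
\begin{equation}\label{eq:obey}
\zeta(v,n)\le f_v\big(\zeta(\cdot,n-1)\vee\zeta(\cdot,n)\big)
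\end{equation}
whenever the cell containing $(v,n)$ is not faulty.

\paragraph{Encoding a circuit.}
Let $Q=(k+1)(25\ell+5)$. The \emph{vote} is the rule with $Q$ arguments that equals $1$ when at least $25\ell+5$ of them do. It is admissible.

Given a circuit $\Gamma$, which we call coarse, we define a finer circuit $\Gamma^*$. The coarse site $(X,H)$ is replaced by the rectangle with columns $XQw,\dots,(X+1)Qw-1$ and rows $(H-1)U+1,\dots,HU$. This rectangle is divided into $Q$ \emph{workspaces} of width $w$. Each workspace computes its own copy of the $\ell$ coarse registers. In the top row it displays these results on its storage track, repeated so as to fill the track. The computation has two phases.

\emph{Delivery.} In the first row, every register copies the storage register directly below it. Two tracks then shift their contents, one to the left and one to the right, for $2Qw$ rows. As these pass, every workspace copies onto its storage track each of the $3\ell Q$ results of the three rectangles below. In this phase, each register carries a copy of a single result.

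\emph{Evaluation.} Using only its own columns, each workspace takes the vote over the $Q$ copies of each of the $3\ell$ coarse arguments. It applies the $\ell$ coarse rules to these votes and displays the results.

A register with no task copies the register directly below it. There are finitely many possible coarse rules, so we can fix $w,U\ge5$ independently of $\Gamma$.

\paragraph{Decoding a field.}
Let $\zeta$ obey $\Gamma^*$, and group its periods into coarse periods of length $U$. A workspace \emph{reports} a coarse register in a coarse period if $\zeta=1$, at some time in that period, on one of its top-row registers for that result. Set $\zeta'=1$ if at least three workspaces report the register, and $\zeta'=0$ otherwise.

To decide whether the coarse cell $(X,H,N)$ is faulty, look at the faulty cells in the rectangles $(X-1,H)$, $(X,H)$ and $(X+1,H)$ during coarse periods $N-1$ and $N$. The coarse cell is faulty if these do not all fit in one $5\times5\times5$ cube of cells.

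\begin{lemma}\label{lem:decode}
The field $\zeta'$ obeys $\Gamma$. Moreover, there is a constant $C$ with the following property. If $\zeta(v,n)=1$ and $v$ lies in a rectangle of coarse row $H$, then either one of at most $C$ cells is faulty, or $\zeta'=1$ at one of at most $C$ register--period pairs in coarse row $H-2$. These cells and pairs are determined by $(v,n)$.
\end{lemma}

\begin{proof}
Tracing Eq.~\ref{eq:obey} down the $U$ rows of a rectangle goes back at most $U$ periods. So the reports in coarse period $N$ involve only coarse periods $N-1$ and $N$.

Suppose that $(X,H,N)$ is not faulty, and consider a coarse argument with $\zeta'=0$ in both periods. At most four workspaces report it during those periods. The faults occupy at most $25$ sites, so they spoil at most $25\ell$ further copies during delivery. The vote on this argument is therefore $0$ in every workspace that has no fault during evaluation. At most two workspaces have such a fault. If the right side of Eq.~\ref{eq:obey} for $\zeta'$ is $0$, then by monotonicity at most two workspaces report the result. This proves the first claim.

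Now suppose that $\zeta(v,n)=1$, and that there are no faults within distance $2U$ of its cell. All rules vanish when their arguments do. Hence $\zeta=1$ on a nearby result displayed in coarse row $H-1$, and one of the votes used for that result equals $1$. So at least five workspaces in coarse row $H-2$ report the corresponding register during two consecutive coarse periods. At least three do so in the same period, and there $\zeta'=1$.
\end{proof}

\paragraph{The network.}
The set of circuits is compact in the product topology, and $\Gamma\mapsto\Gamma^*$ is continuous. There is therefore a sequence of circuits with $\Gamma_j=\Gamma_{j+1}^*$ for all $j\ge0$. Apply the construction of Lemma~\ref{lem:sim} to $\Gamma_0$, placing each module and partner at the site of its anchor. The result is a connected two-dimensional network.

Start from full cooperation, extended to negative times. Let $\zeta^{(0)}(v,n)=1$ if the anchor $v$ defects at some time in $[nT,(n+1)T]$, and let it be $0$ otherwise.

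For each register $v$ and each losing set $S$ of $f_v$, we define a test. Hold the arguments of $f_v$ outside $S$ at cooperation, and all remaining anchors other than $v$ at defection. Start all other vertices as defectors at time $(n-1)T$, and run the process with the actual clocks and no mutation. The test succeeds if $v$ cooperates throughout $[nT,(n+1)T]$. A cell is faulty if a test fails for one of its registers, or if a mutation occurs within distance $1$ of its site during periods $n-1$ and $n$.

By monotonicity, $\zeta^{(0)}$ obeys $\Gamma_0$. In the ideal dynamics of a test, $v$ cooperates from time $(n-\frac12)T$ on, except with probability $e^{-T/2}$. There are finitely many types of test. By Lemma~\ref{lem:sim}, we can therefore make the supremum $p_0$ of the fault probabilities as small as we wish, choosing $T$, $\varepsilon$, $W$ and $\mu>0$ in that order.

Repeated decoding gives fields $\zeta^{(j)}$ that obey $\Gamma_j$. Let $p_j$ be the supremum of the fault probabilities at level $j$. By induction, a fault at level $j$ is determined by the clocks within two level-$j$ cells of it. Faults at distance at least $5$ in the maximum norm are thus independent, and a fault at level $j+1$ requires two such faults. Enlarging $C$ if necessary,
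\[
p_{j+1}\le Cp_j^2,\qquad\text{so}\qquad Cp_j\le(Cp_0)^{2^j}.
\]

For the moment, hold all anchors in rows $h\le-H_0$ at cooperation. The resulting field still obeys $\Gamma_0$, with the same faults. Suppose that $\zeta^{(0)}(v,n)=1$, and apply the second part of Lemma~\ref{lem:decode} repeatedly. The $j$th application either finds a fault or moves down by at least $U^j$ rows of the original network. Every decoded field vanishes below row $-H_0$, so a fault is eventually found. Consequently,
\[
\PP\big(\zeta^{(0)}(v,n)=1\big)\le\sum_{j\ge0}C^{j+1}p_j\le\sum_{j\ge0}C^j(Cp_0)^{2^j}.
\]
This bound does not depend on $H_0$, $v$ or $n$. By finite speed, it remains valid for the original process as $H_0\to\infty$. It tends to $0$ with $p_0$.

Finally, each module has at most $3\ell+1$ terminals. With probability close to $1$, they all cooperate throughout periods $n-1$ and $n$, and no mutation occurs in the module. By Lemma~\ref{lem:sim}(iii), the whole module then cooperates throughout period $n$, except on an event of small probability. The same holds for partners. So every vertex cooperates with probability at least $0.99$ at every time, which proves Theorem~\ref{thm:any}. \qed

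\end{document}
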